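# Freezing of the generalized Lyapunov exponent and the fluctuation symmetry of discrete random matrix products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider products $\Pi_n$ of i.i.d. matrices of $\mathrm{SL}(d,\mathbb R)$ or $\mathrm{Sp}(d,\mathbb R)$ taking finitely many values, which have algebraic entries and generate a free, dense semigroup. We study the growth rate $\Lambda(q)$ of the moments $\langle|\Pi_nx|^q\rangle$ for Lebesgue almost every initial vector $x$. In every dimension, we obtain a necessary and sufficient condition for the fluctuation symmetry relating $q>-1$ to $-d-q$. It compares the entropy of a tilted ensemble with $d$ times the Lyapunov exponent of its inverse products. When it fails, the moments freeze as in the random energy model. For $d=2$, we determine $\Lambda(q)$ for all real $q$ by a formula with one step of replica symmetry breaking. For $d\ge3$, we prove such a formula unless its optimal parameter takes one of $d-1$ exceptional values, where we obtain only two bounds. The main tool is an entropy inequality for random flags, valid in any dimension.

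## 1 Introduction

The theory of random matrix products started from laws of large numbers [1] and went on to limit theorems for the fluctuations [2, 3] (see the monograph [4]). Given i.i.d. matrices $M_1,M_2,\dots$ of size $d$, write $\Pi_n=M_n\cdots M_1$. The fluctuations are encoded in the generalized Lyapunov exponent (GLE)

$$\Lambda(q)=\lim_{n\to\infty}\frac1n\ln\big\langle|\Pi_nx|^q\big\rangle,\qquad |x|=1. \tag{1.1}$$

It governs, for instance, the moments of the wave function in a disordered chain and the stretching of material lines in a random flow.

Under the usual irreducibility and proximality assumptions, $\Lambda(q)$ is well understood for $q\ge0$ [5] and for small negative $q$ [3]. For $d=2$, Rush [6] has determined the range of negative $q$ in which the transfer operator has a spectral gap on Hölder functions. This range never extends below $-1$. Sert [7] has treated all moments of the operator norm. For $q<-1$ the vector norm is a different problem, because (1.1) becomes sensitive to the rare products that contract the particular vector $x$.

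The main prediction in this region is the symmetry put forward by Vanneste [8],

$$\Lambda(-d-q)=\check\Lambda(q), \tag{1.2}$$

where $\check\Lambda$ is the GLE of the inverse matrices. For symplectic matrices, and in particular for $d=2$, it reads $\Lambda(-d-q)=\Lambda(q)$. The case $q=0$ was known for stochastic flows [9]. Texier [10] connects (1.2) with the representations of $\mathrm{SL}(2,\mathbb R)$ (see also [11]) and points out counterexamples. He leaves open both its conditions of validity and the study of the GLE for other groups.

The purpose of this article is to address these two questions for discrete disorder. The relation (1.2) holds if the moments are averaged over $x$, so the issue is whether this average is typical. With $r$ possible matrices there are only $r^n$ products, and each contracts only a narrow cone of vectors. If the cones were placed independently, we would have Derrida's random energy model [12, 13], which freezes when too few configurations are available. But the cones are placed deterministically, and one must exclude that they pile up. A commutative relative of this problem is the counting of $\beta$-expansions of a typical point [14].

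Such overlaps are the subject of the dimension theory of stationary measures. Hochman's inverse theorem [15] led to dimension formulae for $\mathrm{SL}(2,\mathbb R)$ [16], planar self-affine measures [17, 18] and $\mathrm{SL}(3,\mathbb R)$ [19]. Recent advances concern self-affine sets in any dimension [20], self-similar measures without separation [21] and, in an announcement, absolute continuity for $d=2$ [22]. We need a statement of this kind for all Schubert projections of the stationary flag, and we prove it here (Proposition 1).

### 1.1 Main results

Let $G=\mathrm{SL}(d,\mathbb R)$, or $G=\mathrm{Sp}(d,\mathbb R)$ with $d$ even. The matrices take the values $T_1,\dots,T_r\in G$ with probabilities $p_i>0$. We assume throughout:

> **(H)** The $T_i$ have algebraic entries and freely generate a semigroup $S$, which is dense in $G$.

An example is the binary alloy of §7.3. A word $\omega$ in the letters $T_i$ has a product $\Pi_\omega$ and a probability $p_\omega$. With $dx$ the uniform probability on directions, set

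$$\mathcal A(t,s)=\lim_{n}\frac1n\ln\sum_{|\omega|=n}p_\omega^t\int|\Pi_\omega x|^s\,dx,\qquad 
\check P(t,s)=\lim_{n}\frac1n\ln\sum_{|\omega|=n}p_\omega^t\,\|\Pi_\omega^{-1}\|^s .$$

We take $\check\Lambda(q)=\check P(1,q)$.

**Theorem 1 (freezing).** *Assume (H). For almost every $x$ and all real $q$, the upper limit in (1.1) is at most*

$$\min_{0<t\le1}\ \frac1t\,\mathcal A(t,tq). \tag{1.3}$$

*If the minimum is attained at $t=1$, or at some $t$ with $-tq\notin\{1,\dots,d-1\}$, then the limit (1.1) exists and equals (1.3). For $d=2$ the limit exists for every real $q$, and*

$$\Lambda(q)=\max\Big\{\check P(1,q),\ \min_{0<t\le1}\frac1t\,\check P(t,-2-tq)\Big\}. \tag{1.4}$$

The variable $t$ plays the role of the Parisi parameter, and $t=1$ is the annealed phase.

**Theorem 2 (symmetry).** *Assume (H), let $q>-1$, and consider the convex function*

$$F_q(\tau)=\tau\,\check P\big(1/\tau,\ (d+q)/\tau-d\big).$$

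*If $F_q'(1^+)\ge0$, then (1.2) holds for almost every $x$. Otherwise, for almost every $x$, the upper limit defining $\Lambda(-d-q)$ is strictly smaller than $\check\Lambda(q)$. In particular:*

*(i) $\Lambda(-d)=0$ for almost every $x$ if and only if $-\sum_ip_i\ln p_i\ge d\,\check\lambda_1$, where $\check\lambda_1$ is the top Lyapunov exponent of the inverse matrices.*

*(ii) Suppose that $p_i=1/r$. Let $q_c$ be the largest minimizer of $R(s)=(\ln r+\check\Lambda(s))/(d+s)$ on $s>-d$, with $q_c=\infty$ if $R$ is nonincreasing. Then (1.2) holds for almost every $x$ if and only if $q\le q_c$. If $-1<q_c<q$, then for almost every $x$*

$$\Lambda(-d-q)=(d+q)\,R(q_c)-\ln r .$$

Where $\check P$ is differentiable, the criterion takes the form

$$\boxed{\,h(q)\ \ge\ d\,\check\Lambda'(q)\,}\qquad\text{with}\quad h(q)=\big(\check P-\partial_t\check P-q\,\partial_s\check P\big)(1,q).$$

Here $h(q)$ is the entropy per matrix of the ensemble weighted by $\|\Pi_n^{-1}\|^q$. Both theorems follow from Theorem 3, which treats joint moments on the flag variety.

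### 1.2 Outline

Section 2 states Theorem 3, proves its upper bound and groups the words into blocks. Section 3 formulates the entropy inequality, which is proved in Sections 4 and 5. Section 6 deduces the lower bound. Section 7 returns to the vector norm and gives illustrations. Two technical lemmas are placed in appendices.

## 2 Moments on the flag variety

### 2.1 The cocycle and the general statement

For $\mathrm{Sp}(d,\mathbb R)$ we take the symplectic form to be antidiagonal. We use the following notation.

- $K=G\cap\mathrm{SO}(d)$, and $A=\exp\mathfrak a$ is the positive diagonal subgroup.
- $N,\bar N$ are the upper and lower unipotent subgroups, and $B,\bar B$ the triangular subgroups.
- $e_\alpha$ are the root vectors, and $De_\alpha D^{-1}=D^\alpha e_\alpha$ for $D\in A$.
- $\rho$ is half the sum of the positive roots, and $\mathcal W$ is the Weyl group.

The flag variety $X=G/B$ carries its $K$-invariant probability $dx$. The Cartan projection $\kappa$, with values in the positive chamber, and the Iwasawa cocycle $\sigma$ are defined by

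$$g\in Ke^{\kappa(g)}K,\qquad gk\in Ke^{\sigma(g,kB)}N\quad(k\in K).$$

For $\theta,\psi\in\mathfrak a^*$, put

$$Z_n(x;\theta)=\sum_{|\omega|=n}p_\omega\,e^{\theta(\sigma(\Pi_\omega,x))},\qquad 
\mathscr P(t,\psi)=\limsup_n\frac1n\ln\sum_{|\omega|=n}p_\omega^t\,e^{\psi(\kappa(\Pi_\omega))},$$

and, for $w\in\mathcal W$ and $\tau\ge1$,

$$f_w(\tau)=\tau\,\mathscr P\big(1/\tau,\ w(\theta/\tau+\rho)-\rho\big).$$

**Theorem 3.** *Assume (H). For almost every $x\in X$ and all $\theta$,*

$$\max_w\min_{\tau\ge1}f_w(\tau)\le\liminf_n\frac{\ln Z_n(x;\theta)}n\le\limsup_n\frac{\ln Z_n(x;\theta)}n\le\min_{\tau\ge1}\max_wf_w(\tau). \tag{2.1}$$

*The two bounds coincide if the last minimum is attained at $\tau=1$, or at some $\tau$ for which $\theta+\tau\rho$ is regular.*

### 2.2 The upper bound

Harish-Chandra's estimates for spherical functions [23, Ch. VII] give, up to factors polynomial in $1+|\kappa(g)|$,

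$$\int_Xe^{\theta(\sigma(g,x))}dx\ \approx\ \max_w\,e^{(w(\theta+\rho)-\rho)(\kappa(g))}. \tag{2.2}$$

For $t=1/\tau\le1$ we have $(\sum a_i)^t\le\sum a_i^t$. Hence

$$\int Z_n^t\,dx\le\exp\big(nt\max_wf_w(\tau)+o(n)\big).$$

Markov's inequality and the Borel–Cantelli lemma give the upper bound in (2.1) for a countable dense set of pairs $(\theta,\tau)$. It extends to all $\theta$ because $n^{-1}\ln Z_n$ is Lipschitz in $\theta$, uniformly in $n$. This is the usual fractional moment bound.

### 2.3 Blocks

A *family* with parameters $(\ell,c,a)$ is a nonempty set $\Omega$ of words of length $\ell$ such that $|\ln p_\omega+c|\le1$ and $|\kappa(\Pi_\omega)-a|\le1$. The words of length $\ell$ split into polynomially many families. The next lemma is a variant of the construction of Abels, Margulis and Soifer [24].

**Lemma 1.** *Fix a neighbourhood $\mathcal O$ of $1$ in $G$ and a number $C_0$. There is a constant $C$ such that every family $\Omega$ gives a finite set $F$ of words with the following properties.*

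1. *$|F|\ge|\Omega|/C$. Each word of $F$ has length in $[\ell,\ell+C]$ and log-probability within $C$ of $-c$.*
2. *$F$ freely generates a Zariski dense semigroup.*
3. *$F\subset\mathcal Oe^{a_0}\mathcal O$ for some $a_0$ with $|a_0-a|\le C$. The numbers $\alpha(a_0)$, $\alpha>0$, exceed $C_0$ and differ pairwise by at least $C_0$.*

*Proof.* Choose such an $a_0$, and write $\Pi_\omega=ke^\kappa k'$. By density there are $s',s_1,s_2,s_3\in S$ with $k's'\in\mathcal O$ and $s_i\in\mathcal Oe^{a_0-\kappa}k^{-1}$.

We may require the words $s_i$ to begin with three different pairs of letters. We may also require $\mathrm{Ad}(s_1s_3^{-1})$ and $\mathrm{Ad}(s_2s_3^{-1})$ to generate the algebra $\mathrm{End}(\mathfrak g)$, which is a nonempty Zariski open condition.

The triple $(k,k',a_0-\kappa)$ stays in a fixed compact set, so finitely many choices of $(s',s_1,s_2,s_3)$ suffice. One choice therefore serves a fixed proportion $\Omega'$ of $\Omega$. Take $F=\{s_i\Pi_\omega s':\omega\in\Omega',\ i\le3\}$.

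Concatenations can be decoded from the left, so $F$ is free. The Zariski closure of the semigroup is an infinite group acting irreducibly on $\mathfrak g$, hence is $G$. ∎

Fix $\mathcal O$ small and $C_0$ large. The decomposition $\bar NAN$ is smooth near $1$, and conjugation by $e^{a_0}$ contracts $\bar N$. So there is a compact neighbourhood $\bar V$ of $1$ in $\bar N$ such that, for $g\in F$ and $\bar n\in\bar V$,

$$g\bar n=\bar n'D^{-1}\nu^{-1},\qquad\bar n'\in\bar V,\quad D\in A,\quad\nu\in N. \tag{2.3}$$

Here $\bar n\mapsto\bar n'$ is a $\frac12$-contraction, $\nu$ is bounded, and $-\ln D=a_0+O(1)$ is Lipschitz in $\bar n$. These bounds depend neither on $\Omega$ nor on $C_0$. Iterating (2.3) shows that Cartan projections of blocks add, up to $O(1)$ per block.

### 2.4 Types

Let $\mathcal T$ be the compact set of limit points of $\ell^{-1}(\ln|\Omega|,c,a)$ as $\ell\to\infty$. We write its elements as $(h,c,a)$. Then

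$$\mathscr P(t,\psi)=\max_{\mathcal T}\,[\,h-tc+\psi(a)\,].$$

Concatenating blocks made from two long families shows that $\mathcal T$ is convex. Concatenating blocks from one family, and adding a few letters to adjust the length, shows that the upper limit defining $\mathscr P$ is a limit. With (2.2), the limits in §1.1 also exist. Put

$$J_w(a)=(\rho-w\rho)(a)=\sum_{\alpha>0,\ w^{-1}\alpha<0}\alpha(a).$$

Then

$$f_w(\tau)=\max_{\mathcal T}\big[\tau\,(h-J_w(a))-c+\theta(w^{-1}a)\big], \tag{2.4}$$

so $f_w$ is convex.

Some type satisfies $h>2\rho(a)\ge J_w(a)$. Indeed, take $s,s'\in S$ very close to $1$ and beginning with different letters. The $2^m$ products of $m$ factors $ss'$ or $s's$ are distinct, have equal length, and have norm at most $e^{\varepsilon m}$.

It follows that $f_w(\tau)\to\infty$ as $\tau\to\infty$, and Lagrange duality gives

$$\min_{\tau\ge1}f_w(\tau)=\sup\big\{h-c-J_w(a)+\theta(w^{-1}a)\ :\ (h,c,a)\in\mathcal T,\ h>J_w(a)\big\}. \tag{2.5}$$

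The last assertion of Theorem 3 also follows. The maximum of $f_w(\tau)$ is attained by any $w$ making $\theta+\tau\rho$ dominant. In the two stated cases, a single $w$ does so on a neighbourhood in $[1,\infty)$ of the minimizer. This $f_w$ has a local minimum there, hence a global one.

## 3 The information carried by a flag

In Sections 3–5 and in the appendices we fix a set $F$ given by Lemma 1, and constants may depend on it. Let $(g_k)_{k\in\mathbb Z}$ be i.i.d. and uniform on $F$. Put $h=\ln|F|$, and let $\mathcal F_k$ be generated by the $g_j$ with $j\le k$. We write $H$ for entropy and $I$ for mutual information.

### 3.1 A recursion in the unipotent group

By contraction, (2.3) has a stationary solution $\bar n_k\in\bar V$, which is $\mathcal F_k$-measurable. For $k\ge0$,

$$g_k\cdots g_1\,\bar n_0=\bar n_kD_k^{-1}\nu_k^{-1}.$$

The $\nu_k$ converge geometrically to a point $z_0$ in a fixed closed ball $Z\subset N$, taken in exponential coordinates. Its time shifts $z_k$ satisfy

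$$z_0=\nu_kD_kz_kD_k^{-1}. \tag{3.1}$$

The flag $\xi_k=\bar n_kB$ depends only on the past. The flag

$$\eta_k=\bar n_kz_k\bar B=\lim_j\,(g_j\cdots g_{k+1})^{-1}\bar B$$

depends only on the future. By the ergodic theorem, $-k^{-1}\ln D_k\to\lambda$ with $\lambda=a_0+O(1)$. By Lemma 1, the *weights* $\alpha(\lambda)$, $\alpha>0$, are positive and distinct.

We use two consequences of Zariski density [4, Ch. 13–14].

- In an irreducible representation, the stationary highest-weight line lies within $\varepsilon$ of a given hyperplane with probability at most $C\varepsilon^c$. In particular, the laws of $\xi_0$ and $\eta_0$ do not charge proper subvarieties.
- $(\sigma(g_k\cdots g_1,x)-k\lambda)/\sqrt k$ converges in law to a nondegenerate Gaussian on $\mathfrak a$.

### 3.2 The entropy inequality

By *subgroup* we now mean a connected subgroup $U\subset N$ whose Lie algebra $\mathfrak u$ is a sum of root spaces. There are finitely many of them. Define

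$$h_U=I(g_1;\,z_0U\mid\mathcal F_0),\qquad J_U=\sum_{\alpha>0,\ e_\alpha\notin\mathfrak u}\alpha(\lambda).$$

Given $\mathcal F_k$, the cosets $z_0U$ and $z_kU$ determine each other. The chain rule then gives

$$I(g_1,\dots,g_n;\,z_0U\mid\mathcal F_0)=nh_U. \tag{3.2}$$

**Proposition 1.** *For every subgroup $U$,*

$$\boxed{\,h_U\ge\min(h,J_U)\,}$$

We say that $U$ *fails* if this inequality is false. The following stability property will be used several times.

**Lemma 2.** *Fix $U$, $R\ge1$ and $\varepsilon>0$. There is $\delta>0$ with the following property, for all $k$. If a function of $\mathcal F_k$ and of a random variable $Y$ lies within $\delta$ of $z_kU$ with probability at least $1-\delta$, then*

$$I(g_{k+1},\dots,g_{k+R};\,Y\mid\mathcal F_k)\ge Rh_U-\varepsilon .$$

*Proof.* By martingale convergence, some finite partition of $N/U$ with null boundaries captures all but $\varepsilon/2$ of the information in (3.2), for $n=R$. For small $\delta$, the cell of $z_kU$ can be guessed with probability close to $1$. Apply Fano's inequality. ∎

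## 4 Subgroups that are not normal: crossing boxes

We show that if some subgroup fails, then a normal one does. The idea is to compare two futures that lead to the same coset. When $U$ is not normal, their contracting boxes cross, and this transmits too much information. The argument is related to the transverse entropy estimates of [25] and to the configurations of flags in [26].

### 4.1 Reduction to generic pairs

Call $U$ *reduced* if, almost surely, the conditional law of $z_0$ given $(\mathcal F_0,z_0U)$ charges no proper subvariety of $z_0U$. The next lemma adapts a standard argument on leafwise measures [27].

**Lemma 3.** *Every $U$ contains a reduced subgroup $U'$ with $h_{U'}=h_U$.*

*Proof.* Decompose the conditional law by removing its atoms, then the irreducible curves of positive remaining mass, and so on. This assigns to almost every point one of countably many irreducible varieties. The part of the law assigned to a variety charges none of its proper subvarieties.

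Let $Y$ be the variety assigned to $z_0$. Then $z_0$ is a smooth point of $Y$. Let $E_0\subset\mathfrak u$ be the tangent space of $z_0^{-1}Y$ at $1$.

Further conditioning on $g_1,\dots,g_k$ produces an absolutely continuous law, and so does not change $Y$. By (3.1), the time shifts of $E_0$ are $E_k=\mathrm{Ad}(D_k^{-1})E_0$. Since the weights are distinct, $E_k$ converges to a sum of root spaces. A stationary ergodic sequence that converges is constant, so $E_0$ is a deterministic sum of root spaces $\mathfrak u'$.

Thus $Y$ is tangent to the left-invariant distribution $\mathfrak u'$ on a Zariski dense set, hence at all its smooth points. So $\mathfrak u'$ is a subalgebra and $Y=z_0U'$, and $U'$ is reduced.

Given $(\mathcal F_0,z_0U)$, the coset $z_0U'$ takes countably many values. By truncating to finitely many of them, we see that it adds only $o(n)$ to the information (3.2). Hence $h_{U'}=h_U$. ∎

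### 4.2 The subgroups determined by a crossing

Let $e_1,\dots,e_m$ be the root basis of $V=\mathfrak n/\mathfrak u$, with weights $\chi_1<\dots<\chi_m$. For $v\in U$, the action of $\mathrm{Ad}(v)$ on $V$ is lower triangular and unipotent. On a Zariski open dense set $U^\circ\subset U$ it has a Bruhat decomposition

$$\mathrm{Ad}(v)|_V=b_1\,\pi\,b_2 .$$

Here $\pi e_j=e_{\pi(j)}$ is a fixed permutation, while $b_1,b_2$ are upper triangular and smooth in $v$, with $b_1$ unipotent. Put

$$s_i=\chi_{\pi^{-1}(i)}/\chi_i,\qquad\mathfrak u_s=\mathfrak u+\mathrm{span}\{e_i:s_i<s\},$$

for $s>0$ different from all the $s_i$.

**Lemma 4.** *$\mathfrak u_s$ is a subalgebra.*

*Proof.* Consider the manifold of pairs $(\zeta,\zeta')\in N^2$ with $v=\zeta^{-1}\zeta'\in U^\circ$. In left trivialization, its tangent vectors are the pairs $(Y,Y')$ with $Y\equiv\mathrm{Ad}(v)Y'$ modulo $\mathfrak u$.

By the Bruhat decomposition, $e_\alpha\in\mathfrak u_s$ if and only if some tangent vector satisfies

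$$Y=e_\alpha+(\text{lower weights}),\qquad Y'\text{ has only weights}\le s\,\alpha(\lambda).$$

Such vectors can be chosen to form smooth fields. Take two such fields, for roots $\alpha$ and $\beta$. Their bracket is tangent, and equals $([Y_1,Y_2],[Y_1',Y_2'])$ plus derivatives of the coefficients. Derivatives do not raise weights. So if $\alpha+\beta$ is a root, a multiple of the bracket satisfies the criterion for $\alpha+\beta$. ∎

Let $U_s$ be the corresponding subgroup. By construction,

$$\int_0^\infty J_{U_s}\,ds=\sum_is_i\chi_i=J_U. \tag{4.1}$$

**Lemma 5.** *If $U$ is reduced, then $\int_0^\infty h_{U_s}\,ds\le h_U$.*

*Proof.* Let $(g'_k)_{k\ge1}$ be a conditionally independent copy of the future, given $(\mathcal F_0,z_0U)$. We use primes for the associated objects. Since $U$ is reduced, $v_0=z_0^{-1}z_0'$ belongs to $U^\circ$ almost surely.

Put $u'=(g'_1,\dots,g'_n)$. By (3.2), data processing and the chain rule, for every $R$,

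$$\sum_{k=0,R,2R,\dots}I(g_{k+1},\dots,g_{k+R};\,u'\mid\mathcal F_k)\le nh_U. \tag{4.2}$$

Let $n\to\infty$ and $k/n\to s$. The data $(\mathcal F_k,u')$ determine the set $\Sigma$ of pairs $(\zeta,\zeta')\in Z^2$ such that

$$v=(\nu_kD_k\zeta D_k^{-1})^{-1}\,\nu'_nD'_n\zeta'D_n'^{-1}\in U .$$

This set contains $(z_k,z'_n)$, and $v\to v_0$ uniformly on it. It is semialgebraic of bounded degree and lies in a fixed ball. Hence it has at most $C$ components, and two points of one component are joined within it by a piecewise smooth path of length at most $C$ [28, Ch. 4].

Along such a path, the left-trivialized velocities satisfy, in $V$,

$$Y=(D_k^{-1}b_1D_k)\,(D_k^{-1}\pi D'_n)\,(D_n'^{-1}b_2D'_n)\,Y' .$$

The first factor tends to the identity and the last is bounded. The middle factor sends $e_{\pi^{-1}(i)}$ to $e^{n\chi_i(s-s_i)+o(n)}e_i$. Therefore

$$\mathrm{dist}(Y,\mathfrak u_s)=o(1)\,(|Y|+|Y'|),$$

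and $\zeta U_s$ varies by $o(1)$ on each component of $\Sigma$.

So $\mathcal F_k$, $u'$ and the index of the correct component locate $z_kU_s$ within $o(1)$. By Lemma 2, the $k$-th term of (4.2) is at least $Rh_{U_s}-\ln C-o(1)$. Apply Fatou's lemma on $0<s<\max_i s_i$, and let $R\to\infty$. ∎

### 4.3 A failing subgroup can be taken normal

Among the failing subgroups, choose $U$ with $h_U$ minimal. By Lemma 3 we may take it reduced.

We have $h_U>0$. Otherwise $z_0U$ would be $\mathcal F_0$-measurable by (3.2), and $\eta_0$ would lie in a proper subvariety determined by the past.

Since $U_s\supset U$, we have $h_{U_s}\le h_U<h$. Minimality then gives

$$h_{U_s}\ge\min(h_U,J_{U_s})\ge\frac{h_U}{J_U}\,J_{U_s},$$

and the last inequality is strict whenever $0<J_{U_s}<J_U$.

If $\pi$ is not the identity, some $s_i$ are larger than $1$ and some are smaller. The inequality is then strict for $s$ near $1$, which contradicts (4.1) and Lemma 5.

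Hence $\pi$ is the identity. For $v\in U^\circ$, the unipotent matrix $\mathrm{Ad}(v)|_V$ is then both upper and lower triangular, so it is trivial. This says that $U$ is normal in $N$.

## 5 Normal subgroups: growth of entropy under convolution

It remains to show that no normal subgroup fails. We follow the general strategy of [15, 16, 17], with boxes adapted to the random contraction.

Suppose that $U$ is maximal among failing normal subgroups, and put $y=z_0U$. Call a root $\alpha$ *central* if $e_\alpha\notin\mathfrak u$ and $[\mathfrak n,e_\alpha]\subset\mathfrak u$. For such a root, the normal subgroup $U_\alpha=U\exp(\mathbb Re_\alpha)$ does not fail. Since $h_{U_\alpha}\le h_U<h$, this means $h_{U_\alpha}\ge J_U-\alpha(\lambda)$. Thus

$$\Delta_\alpha:=h_U-h_{U_\alpha}<\alpha(\lambda). \tag{5.1}$$

### 5.1 Labels and an upper bound

Partition the group $N/U$ into the Voronoi cells of a maximal $1$-separated set, for a left-invariant metric. Let $\hat D_k$ be $D_k$ with its logarithm rounded to a lattice. The *label* $\mathsf c_k$ consists of $\hat D_k$ and the cell containing $\hat D_k^{-1}\nu_k\hat D_kU$.

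We say that a quantity is measured *in frame $k$* after conjugation by $D_k^{-1}$. In this frame, $y$ is at bounded distance from $\nu_kU$.

For a window length $W$ we have, uniformly in $k\geq 0$,

$$H(\mathsf c_{k+W}\mid y,\mathcal F_k)=O(\ln W),\qquad H(\mathsf c_k\mid\mathsf c_{k+W})=O(\ln W), \tag{5.2}$$

$$H(\mathsf c_{k+W}\mid\mathcal F_k)=Wh_U+o(W). \tag{5.3}$$

For (5.2), there are polynomially many choices of the rounded matrix, and then boundedly many cells. The upper bound in (5.3) follows from (3.2) and (5.2). For the lower bound, write the entropy as $\sum_{j=k}^{k+W-1}I(g_{j+1};\mathsf c_{k+W}\mid\mathcal F_j)$. Lemma 2 applies to each term for which $k+W-j$ is large. The same estimates hold for $U_\alpha$.

Write

$$H(\mathsf c_{k+W}\mid\mathsf c_k,\mathcal F_0)=H(\mathsf c_{k+W}\mid\mathcal F_0)-H(\mathsf c_k\mid\mathcal F_0)+H(\mathsf c_k\mid\mathsf c_{k+W},\mathcal F_0).$$

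Summing over $k$, for fixed $W$ and $C_2$ and $n\to\infty$, we get

$$\sum_{n<k\le C_2n}\big[H(\mathsf c_{k+W}\mid\mathsf c_k,\mathcal F_0)-Wh_U\big]\le Cn\ln W+o(n). \tag{5.4}$$

We will contradict this with a lower bound of order $nW$.

### 5.2 Words with the same label

Let $u=(g_1,\dots,g_n)$. Write $\nu_nU=c\hat D_n\nu\hat D_n^{-1}U$, where $c\in N$ is determined by $\mathsf c_n$ and $\nu$ is bounded. The matrix

$$\gamma=\nu\hat D_n^{-1}D_n\bar n_n^{-1}$$

stays in a compact set. Define $\Phi(\gamma,\eta)=zU$ when $\gamma\eta=z\bar B$. Then

$$\hat D_n^{-1}c^{-1}y\hat D_n=\Phi(\gamma,\eta_n).$$

Moving $\gamma$ to $\exp(\varepsilon Y)\gamma$ moves $z$ with a left-trivialized velocity equal to the $\mathfrak n$-component of $\mathrm{Ad}(z^{-1})Y$. For central $\alpha$, put

$$\mathfrak k_\alpha=\{Y\in\mathfrak g:\ \mathrm{Ad}(z^{-1})Y\text{ has no }e_\alpha\text{ component, for all }z\in N\}.$$

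This is a $B$-invariant subspace, and $\mathfrak k_\alpha\cap\mathfrak n$ is an ideal of $\mathfrak n$ containing $\mathfrak u$. The elements of $\mathfrak k_\alpha$ are exactly those whose vector fields on $N$ are tangent to the cosets of $\exp(\mathfrak k_\alpha\cap\mathfrak n)$. So $\mathfrak k_\alpha$ is a subalgebra.

The parabolic subalgebra $\mathfrak k_\alpha+\mathrm{Lie}(B)$ normalizes $\mathfrak k_\alpha$, so it is proper because $\mathfrak g$ is simple. Let $B_\alpha$ be the corresponding parabolic group.

By the Frobenius theorem, finitely many charts cover the range of $\gamma$, each carrying submersions $\psi_\alpha$ whose fibres are connected and tangent to $\mathfrak k_\alpha\gamma$. Modulo $\exp(\mathfrak k_\alpha\cap\mathfrak n)$, the point $\Phi(\gamma,\eta)$ is a smooth function of $\psi_\alpha(\gamma)$ and $\eta$.

Let $\mathcal Q_i$ record the chart and, for each central $\alpha$, the dyadic cube of side $\asymp e^{-i\alpha(\lambda)}$ containing $\psi_\alpha(\gamma)$. Suppose that $\gamma$ and $\gamma'$ have the same $\mathcal Q_i$. The exponential coordinates of $v=\Phi(\gamma,\eta)^{-1}\Phi(\gamma',\eta)$ then satisfy, for central $\alpha$,

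$$v_\alpha=\ell^\alpha_{\gamma,\eta}\big(\psi_\alpha(\gamma')-\psi_\alpha(\gamma)\big)+O(e^{-2i\alpha(\lambda)}), \tag{5.5}$$

where $\ell^\alpha_{\gamma,\eta}$ is a linear form. If $e_\beta\notin\mathfrak u$ and $\beta$ is not central, successive brackets lead from $e_\beta$ to some central $e_\alpha$. Then $e_\beta\notin\mathfrak k_\alpha$, so

$$v_\beta=O(e^{-i\alpha(\lambda)}),\qquad\text{with }\alpha(\lambda)>\beta(\lambda). \tag{5.6}$$

**The cubes carry entropy.** The value $\psi_\alpha(\gamma)$ smoothly determines $\gamma^{-1}B_\alpha$, which is the image of $\xi_n$ in $G/B_\alpha$. By Appendix B, there is $C_1$ such that $\mathcal F_0$ and $\mathcal Q_{C_1n}$ determine $u$ with probability tending to $1$. With (5.3),

$$H(\mathcal Q_{C_1n}\mid\mathcal F_0,\mathsf c_n)\ge n(h-h_U)-o(n).$$

Let $E_\alpha(i)\le CW$ be the entropy of the $\alpha$-cube of $\mathcal Q_{i+W}$ under the conditional law given $(\mathcal F_0,\mathsf c_n,\mathcal Q_i)$. By the chain rule,

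$$\sum_\alpha\sum_{i\le C_1n}\langle E_\alpha(i)\rangle\ge Wn(h-h_U)-o(n).$$

So there is a constant $c_0>0$, independent of $W$, and for each large $n$ a central root $\alpha$, such that

$$\big\langle\#\{i\in[\sqrt n,C_1n]:E_\alpha(i)\ge c_0W\}\big\rangle\ge c_0n. \tag{5.7}$$

We fix this $\alpha$.

**Most linear forms retain part of this entropy.** For a nonzero vector $Y$, the equation $\ell^\alpha_{\gamma,\eta}(Y)=0$ confines $\eta$ to a proper subvariety. By compactness, the probability that $|\ell^\alpha_{\gamma,\eta}(Y)|\le\delta|Y|$ tends to $0$ with $\delta$, uniformly in $\gamma$ and $Y$.

Consequently, any set of flags of probability larger than $\varepsilon$ supplies a basis of linear forms with inverse bounded by $C(\varepsilon)$. To see this, choose each new form to be large on the common kernel of the previous ones. Subadditivity of entropy now gives the following, for large $W$.

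> **(P)** Suppose $E_\alpha(i)\ge c_0W$. For all $\eta$ outside a set of probability $\varepsilon$, the conditional law of $e^{i\alpha(\lambda)}\ell^\alpha_{\gamma,\eta}(\psi_\alpha(\gamma'))$ has entropy at least $c_0W/(2\dim G)$ at resolution $e^{-W\alpha(\lambda)}$.

Here $\gamma'$ has the conditional law of $\gamma$ given $(\mathcal F_0,\mathsf c_n,\mathcal Q_i)$.

### 5.3 Matching scales with times

For $k>n$, let $a_k$ be the sum of the terms $-\ln D$ obtained by applying (2.3) to $g_{n+1},\dots,g_k$, starting from $\bar n=1$. It is independent of $\mathcal F_n$, and equals $\ln(D_nD_k^{-1})+O(1)$.

Let $k(i)$ be the first time at which $\alpha(a_k)\ge i\alpha(\lambda)$. The increments of $\alpha(a_k)$ lie between two positive constants, so $k(i)\le C_2n$ for $i\le C_1n$. We restrict $i$ to a residue class of bounded modulus, so that $i\mapsto k(i)$ is injective. Some class retains a fixed fraction of the count in (5.7).

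We say that the time $k=k(i)$ is *matched* to $i\in[\sqrt n,C_1n]$ if

$$|a_k-i\lambda|\le i^{3/4}\qquad\text{and}\qquad\beta(a_k)\le i\beta(\lambda)-i^{1/4}\ \text{ for all central }\beta\ne\alpha. \tag{5.8}$$

This event has probability bounded below. Indeed, the difference of two central roots is never a root, so $\beta(\alpha^\vee)\le0$. The vector $b=\alpha^\vee-2\lambda/\alpha(\lambda)$ therefore satisfies $\alpha(b)=0$ and $\beta(b)<0$. By the central limit theorem, $(a_{n+i}-i\lambda)/\sqrt i$ lies within a small fixed $\varepsilon_0$ of $b$ with probability bounded below. On this event $|k(i)-n-i|\le C\varepsilon_0\sqrt i+1$, and (5.8) follows.

### 5.4 The gain of entropy

Fix $k$. If $k$ is matched to $i$, let $u'$ be a fresh sample from the law of $u$ given $(\mathcal F_0,\mathsf c_n,\mathcal Q_i)$. Otherwise let $u'=u$. Replace $u$ by $u'$, keep all the other matrices, and use primes for the resulting objects. The new sequence has the same law as the old one.

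Passing from frame $n$ to frame $k$ multiplies the $\beta$-coordinate by a factor $\asymp e^{\beta(a_k)}$. By (5.5), (5.6) and (5.8), all coordinates of $y^{-1}y'$ other than the $\alpha$-coordinate tend to $0$ in frame $k$. In (5.5) we may also replace $\eta_n$ by its approximation $(g_k\cdots g_{n+1})^{-1}\bar B$. Thus, in frame $k$,

$$y^{-1}y'=\exp\big(\varsigma e_\alpha+o(1)\big)\qquad(n\to\infty). \tag{5.9}$$

The number $\varsigma$ is bounded and, given $\mathcal F_k$, independent of $z_k$. It vanishes if $k$ is not matched.

Put $\bar y=z_0U_\alpha$. Let $\vartheta_k$ be the law of $\varsigma$ given $\mathcal F_k$. Let $\mu_k$ be the law of the $\alpha$-coordinate of $z_kU$ given $(\mathcal F_k,\bar y)$. Write $H_L$ for entropy on dyadic intervals of length $2^{-L}$, and take $L=\lfloor W\alpha(\lambda)/\ln2\rfloor$.

By (5.9), $\mathsf c'_k$ has boundedly many values given $\mathcal F_k$. Therefore

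$$H(\mathsf c'_{k+W}\mid\mathsf c'_k,\mathcal F_0)\ge I(\mathsf c'_{k+W};\bar y\mid\mathcal F_k)+H(\mathsf c'_{k+W}\mid\bar y,\mathcal F_k)-O(1).$$

We bound the two terms, for $n$ large in terms of $W$.

- By (5.9), $\mathcal F_k$ and $\mathsf c'_{k+W}$ determine, up to boundedly many choices, the label at time $k+W$ of the original sequence for the subgroup $U_\alpha$. By (5.2) and (5.3) for $U_\alpha$, the first term is at least $Wh_{U_\alpha}-o(W)$.
- Given $(\mathcal F_k,\bar y)$, the $\alpha$-coordinate of $z_k\exp(\varsigma e_\alpha)U$ has law $\mu_k*\vartheta_k$. The label $\mathsf c'_{k+W}$ confines it to an interval of length $O(D_{k+W}^\alpha/D_k^\alpha)$. So the second term is at least $\langle H_L(\mu_k*\vartheta_k)\rangle-o(W)$.

By Appendix A, $\langle H_L(\mu_k)\rangle=W\Delta_\alpha+o(W)$. Hence

$$H(\mathsf c_{k+W}\mid\mathsf c_k,\mathcal F_0)-Wh_U\ge\big\langle H_L(\mu_k*\vartheta_k)-H_L(\mu_k)\big\rangle-o(W). \tag{5.10}$$

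The difference inside the average is always at least $-O(1)$.

Matching is independent of $\mathcal F_n$. So (5.7) and (P), with $\varepsilon$ small, show that the expected number of times $k$ with $H_L(\vartheta_k)\ge c_1L$ is at least $c_1n$. Here $c_1>0$ does not depend on $W$.

Because of (5.1), Appendix A applies to $\mu_k$. It gives $\delta>0$, independent of $W$, such that the difference in (5.10) is at least $\delta L$ for an expected number $c_1n/2$ of these times.

Summing (5.10) over $k$ therefore gives at least $c_2nW$ for large $W$, with $c_2>0$. This contradicts (5.4), and Proposition 1 is proved. ∎

## 6 From information to moments

In this section $C$ depends only on the $T_i$ and the $p_i$. Let $F$ come from a family $\Omega$ with parameters $(\ell,c,a)$, and fix $w\in\mathcal W$. We identify $u\in F^m$ with its product $g_m\cdots g_1$.

### 6.1 Covering a set of subexponentially small measure

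**Lemma 6.** *Suppose $\ln|F|\ge J_w(\lambda)$. There are sets $E_m\subset X$ of measure $e^{-o(m)}$ such that each $x\in E_m$ admits at least $|F|^me^{-mJ_w(a)-Cm}$ words $u\in F^m$ with*

$$|\sigma(u,x)-m\,w^{-1}a|\le Cm. \tag{6.1}$$

*Proof.* Take $U=N\cap wNw^{-1}$. Then $zU\mapsto zwB$ embeds $N/U$ in $X$, and $J_U=J_w(\lambda)$. Proposition 1 gives $h_U\ge J_U$.

Define a random flag by

$$x=\bar n_0\nu_m\,v\,wB,\qquad v=\exp\sum_{w^{-1}\beta<0}v_\beta e_\beta ,$$

where the sum runs over roots of both signs. The $v_\beta$ are independent and uniform subject to $|v_\beta|\le\min(1,D_m^\beta)$. Given $\mathcal F_m$, the flag $x$ is uniform, up to bounded factors, on a box of volume $\asymp\prod_{\beta>0,\,w^{-1}\beta<0}D_m^\beta$. For $k\le m$,

$$g_k\cdots g_1x=\bar n_k\,(D_k^{-1}\nu_k^{-1}\nu_mD_k)\,(D_k^{-1}vD_k)\,wB .$$

For $k=m$, both $v$ and $D_m^{-1}vD_m$ are bounded. Hence $\sigma(u,x)=-w^{-1}\ln D_m+O(1)$, which gives (6.1) on the box.

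If $k$ and $m-k$ are both large, the first bracket is close to $z_k$ and the second is close to $1$. So $x$ and $\mathcal F_k$ locate $z_kU$. Lemma 2 and the chain rule give

$$I(u;x\mid\mathcal F_0)\ge mJ_U-o(m).$$

The differential entropy of $x$ given $\mathcal F_m$ is $-mJ_U+O(1)$. So, for some past, the density $\varrho$ of $x$ satisfies $\int\varrho\ln\varrho\le o(m)$.

The set $E_m=\{\varrho\ge\frac12\}$ carries at least half of the mass. Therefore $\int\varrho\ln\varrho\ge-\frac12\ln|E_m|-\ln2$, and $|E_m|=e^{-o(m)}$. Finally, each word contributes at most $|F|^{-m}e^{mJ_w(a)+Cm}$ to $\varrho$, which gives the count. ∎

### 6.2 Reaching almost every flag

We use a theorem of Boutonnet, Ioana and Salehi Golsefidy [29, Corollary G]. If $\Gamma\subset G$ is a dense subgroup with algebraic entries, there are a finite set $\Gamma_0\subset\Gamma$ and $\varepsilon>0$ such that $|\Gamma_0E|\ge(1+\varepsilon)|E|$ for every measurable $E\subset X$ with $|E|\le\frac12$. We need a version for the semigroup $S$.

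**Lemma 7.** *If $|E_m|=e^{-o(m)}$, then for almost every $x$ and all large $m$, some word of length at most $m$ maps $x$ into $E_m$.*

*Proof.* For $E\subset X$, put $\mathfrak m=\min(|E|,1-|E|)$ and $\mathrm{out}(s)=|s^{-1}E\setminus E|$. Take for $\Gamma$ the group generated by the $T_i$. Jacobians are bounded, so the quoted theorem gives

$$\sum_i|T_i^{-1}E\,\triangle\,E|\ge\varepsilon_1\mathfrak m$$

for some fixed $\varepsilon_1>0$.

By density, choose $s_i\in S$ with $s_iT_i$ so close to $1$ that $|T_i^{-1}s_i^{-1}E|\ge|E|-\varepsilon_1\mathfrak m/(2r)$ for all $E$. Then

$$|T_i^{-1}E\,\triangle\,E|=2\,\mathrm{out}(T_i)+|E|-|T_i^{-1}E|\le2\,\mathrm{out}(T_i)+C\,\mathrm{out}(s_i)+\frac{\varepsilon_1\mathfrak m}{2r}.$$

So adding to $E$ its preimages under the $T_i$ and the $s_i$ increases its measure by at least $\mathfrak m/C$. After $m/C$ iterations starting from $E_m$, the complement is exponentially small in $m$. Apply the Borel–Cantelli lemma. ∎

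### 6.3 The lower bound in Theorem 3

Suppose $\ln|\Omega|\ge J_w(a)+C$, so that Lemma 6 applies. Given $n$, put $m=\lfloor n/(\ell+C+1)\rfloor$. Apply to $x$ the word given by Lemma 7, then any word counted in Lemma 6, and then enough copies of $T_1$ to reach length $n$.

The first and last steps use at most $Cm$ letters, and each word of length $n$ arises at most $n+1$ times. Hence, for almost every $x$ and all $\theta$,

$$\liminf_n\frac{\ln Z_n(x;\theta)}n\ge\frac{\ln|\Omega|-c-J_w(a)+\theta(w^{-1}a)-C(1+|\theta|)}{\ell}.$$

There are countably many families, so one null set serves for all of them. Let $\Omega$ approach any type with $h>J_w(a)$, and use (2.5). This completes the proof of Theorem 3. ∎

## 7 Application to the norm of a vector

### 7.1 Freezing and symmetry in any dimension

Let $\epsilon_1$ be the first diagonal coordinate on $\mathfrak a$. Then $\epsilon_1(\sigma(g,x))=\ln|gx_1|$, where $x_1$ is a unit vector on the line of the flag $x$. This line is uniformly distributed under $dx$. So (1.1) corresponds to $\theta=q\epsilon_1$.

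By (2.2), $\max_wf_w(\tau)=\tau\mathcal A(1/\tau,q/\tau)$. For $\mathrm{SL}(d,\mathbb R)$ we have $\rho_j=\frac{d+1}2-j$, and for $\mathrm{Sp}(d,\mathbb R)$ we have $\rho=(\frac d2,\dots,2,1)$. In both cases, $\theta+\tau\rho$ is singular exactly when $-q/\tau\in\{1,\dots,d-1\}$. This proves Theorem 1, apart from (1.4).

Now take $\theta=-(d+q)\epsilon_1$ with $q>-1$. For $1\le\tau<(d+q)/(d-1)$, the element $w$ making $\theta+\tau\rho$ dominant is explicit. It moves the first coordinate to the last place for $\mathrm{SL}(d,\mathbb R)$, and changes its sign for $\mathrm{Sp}(d,\mathbb R)$. In both cases,

$$\big(w(\theta/\tau+\rho)-\rho\big)(\kappa(g))=\Big(\frac{d+q}\tau-d\Big)\ln\|g^{-1}\|.$$

Thus $\max_wf_w=F_q$ on this interval, and $F_q(1)=\check\Lambda(q)$. If $F_q'(1^+)\ge0$, the minimum is at $\tau=1$ and Theorem 3 gives (1.2). If $F_q'(1^+)<0$, its upper bound is strictly smaller than $\check\Lambda(q)$. This is the main assertion of Theorem 2.

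For $q=0$, the maximum in (2.4) at $\tau=1$ is attained by the types with $h=c$, that is, by families of subexponentially small probability. The exponential large deviation bounds for $\ln p_\omega$ and for $\kappa$ [4] force $c=-\sum p_i\ln p_i$ and force $a$ to be the Lyapunov vector. Hence $F_0'(1^+)=-\sum p_i\ln p_i-d\check\lambda_1$, which proves (i).

If $p_i=1/r$, then $\check P(t,s)=(1-t)\ln r+\check\Lambda(s)$. Therefore

$$F_q(\tau)=(d+q)R(s)-\ln r,\qquad s=\frac{d+q}\tau-d .$$

Convexity of $F_q$ shows that $R$ is nonincreasing up to $q_c$ and strictly increasing afterwards. So the minimum is at $\tau=1$ exactly when $q\le q_c$. If $-1<q_c<q$, it is at the regular value $\tau=(d+q)/(d+q_c)$. This proves (ii). ∎

### 7.2 Illustration 1: the complete formula for $\mathrm{SL}(2,\mathbb R)$

For $d=2$ the Weyl group has two elements, and $f_{\mathrm{id}}$ is nondecreasing by (2.4). So the lower bound in (2.1) is the right-hand side of (1.4). For $q\ge0$, the matching upper bound follows from $|\Pi_nx|\le\|\Pi_n\|$.

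Let $q<0$, and let $o$ be the point of the hyperbolic plane fixed by $K$. Then $2\ln\|g\|$ is the distance from $o$ to $g^{-1}o$. Likewise, $2\ln|gx|$ is the Busemann function of the boundary point $x$, evaluated at $g^{-1}o$.

The triangle with vertices $o$, $\Pi_n^{-1}o$ and $x$ has a point on its finite side at bounded distance from the other two sides. The path $k\mapsto\Pi_k^{-1}o$ has bounded steps, so it passes within $O(\ln n)$ of this point [30, III.H.1.6]. At such a time $k$,

$$|\Pi_kx|\le n^C\|\Pi_k\|^{-1},\qquad|\Pi_nx|\ge n^{-C}\,\|\Pi_n\Pi_k^{-1}\|\,\|\Pi_k\|^{-1}.$$

The first inequality restricts $x$ to a set of measure $O(n^C\|\Pi_k\|^{-2})$. Hence, for $0<t\le1$,

$$\int\big\langle|\Pi_nx|^q\big\rangle^t\,dx\le n^{C(q)}\sum_{k=0}^n\Big(\sum_{|\omega|=k}p_\omega^t\,\|\Pi_\omega\|^{-2-tq}\Big)\big\langle\|\Pi_{n-k}\|^q\big\rangle^t .$$

The right-hand side grows at the rate $\max\{\check P(t,-2-tq),\,t\check P(1,q)\}$. The argument of §2.2 now gives (1.4). ∎

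### 7.3 Illustration 2: the binary alloy

Consider the Anderson model $\psi_{n+1}+\psi_{n-1}+v_n\psi_n=E\psi_n$, where the $v_n$ are i.i.d. and take both values $0$ and $1$. Its transfer matrices are

$$T_v=\begin{pmatrix}E-v&-1\\1&0\end{pmatrix}.$$

They satisfy (H) for every rational, non-integer energy in the spectrum $[-2,3]$.

*Freeness.* Take a prime $p$ dividing the denominator of $E$, and iterate $z\mapsto E-v-1/z$ from $z=\infty$. By induction, each iterate satisfies $|z|_p>1$ and $|z-(E-v)|_p<1$, where $v$ is the last letter applied. So the product determines its last letter, and hence the whole word.

*Density.* One of the two matrices is elliptic. It has infinite order, because its trace is not an algebraic integer. So the closure of $S$ contains a conjugate $K'$ of $\mathrm{SO}(2)$, and also a matrix $g\notin K'$. It then contains $g^{-1}\in K'gK'$, and equals $G$ by maximality of $K'$.

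At these energies, and for almost every boundary condition, (1.4) therefore gives the growth rate of all real moments of $(\psi_n^2+\psi_{n+1}^2)^{1/2}$.

## 8 Conclusion

Under (H), the validity of the fluctuation symmetry for a typical initial vector is decided by an entropy balance, in every dimension. When the symmetry fails, the moments are exponentially smaller than it predicts. For $2\times2$ matrices, the GLE is determined for all $q$ by the statistics of the operator norm alone. Several questions remain.

(i) For $d\ge3$, when the optimal parameter in (1.3) is exceptional, we prove only the bounds (2.1). We do not know whether the limit then exists.

(ii) Algebraicity is used only in Lemma 7 and Appendix B. It would be interesting to remove it.

(iii) If the semigroup is not free, one expects the sums over words to be replaced by sums over distinct products. We have not proved this.

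(iv) The theorems concern almost every initial vector. They do not determine the negative moments for a prescribed one, such as the Dirichlet condition.

## Appendix A: Entropy of the central slices

We keep the notation of Section 5, and put $\chi=\Delta_\alpha\ln2/\alpha(\lambda)$. By (5.1), $\chi<\ln2$.

**Lemma A.** *We have $H_L(\mu_0)/L\to\chi$ in mean. Moreover, fix a bounded interval and $\varepsilon>0$. There is $\delta>0$ such that, for large $L$, the following holds with probability at least $1-\varepsilon$: every probability $\vartheta$ on the interval with $H_L(\vartheta)\ge\varepsilon L$ satisfies*

$$H_L(\mu_0*\vartheta)\ge H_L(\mu_0)+\delta L .$$

*Proof.* Let $\mathcal G$ be generated by $\mathcal F_0$ and $\bar y$. Let $\mathsf d_L$ be the dyadic interval of length $2^{-L}$ containing the $\alpha$-coordinate of $y$, and put $k=\lfloor L\ln2/\alpha(\lambda)\rfloor$.

Given $(\mathcal F_k,\bar y)$, this coordinate lies in an interval of length $O(D_k^\alpha)$. So, up to $o(L)$ in mean, $H_L(\mu_0)$ equals the information between $(g_1,\dots,g_k)$ and $\mathsf d_L$ under the conditional law given $\mathcal G$. By the chain rule, this information is

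$$\Big\langle\sum_{j<k}\iota_j^L\ \Big|\ \mathcal G\Big\rangle ,$$

where $\iota_j^L$ is the information between $g_{j+1}$ and $\mathsf d_L$ under the conditional law given $(\mathcal F_j,\bar y)$.

Define $\iota_j\ge\iota_j^L$ in the same way, with $y$ in place of $\mathsf d_L$. The sequence $\iota_j$ is stationary and ergodic, with mean $\Delta_\alpha$. By Lemma 2, $\langle\iota_j-\iota_j^L\rangle\to0$ when $j/k$ stays below a constant smaller than $1$. The ergodic theorem gives the first assertion.

Next put $e_i(\mu)=H_{i+m}(\mu)-H_i(\mu)$. Let $\tau_i$ be the first time at which $D^\alpha_{\tau_i}\le2^{-i}$. Conditioning on $\mathcal F_{\tau_i}$ and using concavity, we get

$$e_i(\mu_0)\ge\big\langle H_m(\mu_{\tau_i})\mid\mathcal G\big\rangle-C .$$

Each time equals $\tau_i$ for boundedly many $i$, and $\tau_i\le CL$ for $i<L$. By stationarity and the first assertion,

$$\sum_{i<L}\big\langle(\chi m-e_i(\mu_0))^+\big\rangle\le L\cdot o(m).$$

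On the other hand, $\sum_{i<L}\langle e_i(\mu_0)\rangle=\chi mL+o(L)$. So the same bound holds for the absolute deviations $|\chi m-e_i(\mu_0)|$.

Fix a small $\varepsilon'>0$, and take first $m$ and then $L$ large. With probability at least $1-\varepsilon$, all but $\varepsilon'L$ indices $i<L$ then satisfy $e_i(\mu_0)<(1-\varepsilon')m\ln2$.

Hochman's inverse theorem [15, Theorem 2.7] gives $\delta=\delta(\varepsilon',m)>0$ with the following property, for large $L$ and measures on a fixed interval. If $H_L(\mu*\vartheta)<H_L(\mu)+\delta L$, then all but $\varepsilon'L$ indices $i<L$ satisfy

$$e_i(\mu)\ge(1-\varepsilon')m\ln2\qquad\text{or}\qquad e_i(\vartheta)\le\varepsilon'm .$$

For $\mu=\mu_0$, this would force $H_L(\vartheta)\le3\varepsilon'L+O(m)$. Taking $\varepsilon'<\varepsilon/4$ completes the proof. ∎

## Appendix B: Separation of the images of a flag

**Lemma B.** *Let $B'\supset B$ be a proper parabolic subgroup. There is $C$ such that, with probability tending to $1$, the images in $G/B'$ of the flags $u\xi_0$, $u\in F^n$, are pairwise at distance at least $e^{-Cn}$.*

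*Proof.* Embed $G/B'$ in a projective space by means of a rational highest-weight vector. For $u\ne u'$, the matrix $g=u'^{-1}u$ is not central. Otherwise we would have $u^2=u'^2$, contradicting freeness.

By Noetherianity, there is a finite set of rational points of $G/B'$ whose common stabilizer is the centre. So $g$ moves one of them. The entries of $g$ lie in a fixed number field and have height at most $e^{C'n}$. By Liouville's inequality, some coordinate of $gv\wedge v$ is therefore at least $e^{-C''n}$ at a unit vector $v$ representing this point.

This coordinate is a linear form in $v\otimes v$, and the vectors $v\otimes v$ span an irreducible representation. By the hyperplane estimate of §3.1, the probability that $g$ moves the image of $\xi_0$ by less than $e^{-(C''+b)n}$ is $O(e^{-cbn})$.

The maps $u'$ distort distances by at most an exponential factor. Take $b$ large and sum over the $|F|^{2n}$ pairs. ∎
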